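# Chaotic hunting of a PID control system with slowly varying Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point mass with constant Coulomb friction is known to converge to its setpoint under every PID tuning that passes the Routh–Hurwitz test. We study the same loop with friction level $f_c(1+\varepsilon\cos\omega t)$. For every such tuning and all sufficiently small $\varepsilon,\omega>0$, we prove that the loop has chaotic solutions. The mass jumps across the setpoint forever, and the waiting times can be chosen freely among a number of values of order $1/\varepsilon$. We determine the worst residual error as $(\varepsilon,\omega)\to0$. We also show that the topological entropy is asymptotic to $\frac12Q\,\varepsilon\omega\log(1/\varepsilon)$ when first $\varepsilon\to0$ and then $\omega\to0$, where $Q\ge1$ is an explicit function of the gains. In contrast, for any $\varepsilon<1$ and all sufficiently large $\omega$, the set of equilibria is uniformly globally asymptotically stable.

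## I. Introduction

Integral action is used in positioning systems to remove the error left by dry friction. It can also cause a persistent oscillation around the setpoint, called *hunting*. Hunting is usually attributed to static friction exceeding sliding friction, or to the Stribeck effect. For pure Coulomb friction, Armstrong and Amin [1] excluded stick-slip limit cycles. Bisoffi, Da Lio, Teel and Zaccarian [2] then proved global asymptotic stability of the equilibria under the Routh–Hurwitz condition. Later work described the slow stick-slip convergence [3], [4] and designed reset controllers that accelerate it or remove Stribeck hunting [5], [6].

These convergence results concern friction laws that do not depend on time. A vibrating normal load makes the friction level vary, and [3, Example 4] remarks that such variations can provoke further stick-slip cycles. The input-to-state stability (ISS) result [2, Corollary 1] shows that a small variation leaves a small error. It does not identify the gain, describe the remaining motion, or decide whether convergence is lost.

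We ask what a sinusoidal ripple of the friction level does to this loop. At each instant the friction law is then pure Coulomb friction, and each frozen system is globally asymptotically stable. A small, slow ripple might therefore be expected to be harmless. We prove that it produces chaotic hunting for every stabilizing tuning, including overdamped ones, and we compute the leading terms of the error and of the entropy. We also prove that a fast ripple, even a large one, preserves exact convergence.

The proofs view the control force as a ball bouncing between two vibrating walls, as in the Fermi–Ulam model [7]. Chaos is known for balls bouncing on a moving wall [8], [9], and our use of long flights is related to the anti-integrable limit of [10]. Symbolic dynamics has also been established for forced friction oscillators without integral control [11], [12]. Particular absolutely stable Lur'e systems are known to respond to periodic forcing with subharmonics; see [13] and its references. To our knowledge, none of the results below was known for the loop of [2]. For fast ripple, averaging arguments of the kind used for dither [14] give only convergence to a neighborhood of the equilibria.

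Section II states the results and Section III illustrates the mechanism. Section IV reduces the dynamics to a problem with one wall. Sections V–VII contain the proofs.

*Notation.* $\mathrm{SGN}(v)=\{\operatorname{sign}v\}$ for $v\ne0$, and $\mathrm{SGN}(0)=[-1,1]$. The distance from $x$ to a set $\mathcal A$ is $|x|_{\mathcal A}$. The letter $C$ denotes positive constants that depend only on the gains and may change from line to line.

## II. Model and main results

### A. The model

Let $s$ be the position error, $v=\dot s$, and $\dot e_i=s$. Forces are normalized by the mass, and $k_v$ includes viscous friction. The friction level is

$$f(t)=f_c(1+\varepsilon\cos\omega t),\qquad f_c>0,\quad 0<\varepsilon<1,\quad T:=2\pi/\omega. \tag{1}$$

In the coordinates $\sigma=-k_is$ and $\phi=-k_ie_i-k_ps$ of [2], the state $x=(\sigma,\phi,v)$ satisfies

$$\dot x\in Ax-f(t)\begin{bmatrix}0\\0\\1\end{bmatrix}\mathrm{SGN}(v),\qquad A=\begin{bmatrix}0&0&-k_i\\1&0&-k_p\\0&1&-k_v\end{bmatrix}. \tag{2}$$

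The following assumption, which says that $A$ is Hurwitz, holds throughout.

**Assumption 1.** $k_i>0$, $k_p>0$ and $k_vk_p>k_i$.

Solutions exist for all forward times [15, §7]. As in [2, Lemma 1], monotonicity of SGN gives

$$|x_1(t)-x_2(t)|\le e^{L(t-t')}|x_1(t')-x_2(t')|,\qquad t\ge t',\quad L:=\|A\|. \tag{3}$$

The equilibria form the set

$$\mathcal A_\varepsilon=\{x:\ \sigma=v=0,\ |\phi|\le f_c(1-\varepsilon)\}. \tag{4}$$

**Fact 1** ([2, Theorem 1]). For $\varepsilon=0$ there is $\beta_0\in\mathcal{KL}$ such that all solutions satisfy $|x(t)|_{\mathcal A_0}\le\beta_0(|x(0)|_{\mathcal A_0},t)$ for $t\ge0$.

Call a solution *steady* if it is defined and bounded on $\mathbb R$. Let $\Lambda$ be the set of values of steady solutions at $t=0$, and let $\Pi:x(0)\mapsto x(T)$ be the period map. System (2) is a stable linear system with an input bounded by $2f_c$. Hence steady solutions are bounded independently of $\varepsilon$ and $\omega$, and $\Lambda$ is the global attractor of $\Pi$: it is compact, invariant and stable, and it attracts bounded sets uniformly [16, Ch. 2].

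Define the worst residual error and the topological entropy per unit time by

$$S(\varepsilon,\omega):=\sup_{x(0)}\ \limsup_{t\to\infty}|s(t)|,\qquad h(\varepsilon,\omega):=\frac{h_{\rm top}(\Pi|_\Lambda)}{T}. \tag{5}$$

### B. Main results

Let $g$ be the impulse response of $1/(\lambda^3+k_v\lambda^2+k_p\lambda+k_i)$, and let $t_*:=\inf\{t>0:g(t)<0\}\in(0,\infty]$. Set

$$q:=\max\Big\{0,\ k_i\int_0^{t_*}g\,dt-1\Big\},\qquad Q:=\frac{1+q}{1-q}. \tag{6}$$

Thus $q$ is the overshoot, if any, at the first peak of the normalized step response. Lemma 3 shows that $q<1$. For $\delta\in(0,1/4]$ define

$$J:=\Big[Q-\delta,\ Q-\tfrac{1+q}2\delta\Big],\qquad \mathcal N:=\Big\{n\in\mathbb N:\ \frac1{\pi\varepsilon n}\in J\Big\}. \tag{7}$$

For small $\varepsilon$, the set $\mathcal N$ has at least $c_\delta/\varepsilon$ elements, with $c_\delta>0$ independent of $\varepsilon$.

**Theorem 1** (chaotic hunting). For each $\delta\in(0,1/4]$ there are $\varepsilon_0,\omega_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\omega\le\omega_0$. For every integer sequence $(n_j)_{j\in\mathbb Z}$ whose gaps $n_j-n_{j-1}$ lie in $\mathcal N$, there is a steady solution of (2) such that, for all $j$,

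$$v(t)=0\quad\text{and}\quad(-1)^js(t)\ge(Q-2\delta)\frac{f_c\varepsilon\omega}{k_i}\qquad\text{for }t\in[(n_j+1)T,\ n_{j+1}T].$$

If the gaps are periodic, the solution can be chosen periodic.

These solutions account, to leading order, for both the error and the entropy of the whole system.

**Theorem 2** (error and entropy).

1. $\displaystyle\lim_{(\varepsilon,\omega)\to(0,0)}\frac{S(\varepsilon,\omega)}{\varepsilon\omega}=\frac{Qf_c}{k_i}$.
2. For each $\delta>0$ there is $\omega_0>0$ such that, for every $\omega\le\omega_0$ and all sufficiently small $\varepsilon$ (depending on $\delta$ and $\omega$),
$$\left|\frac{h(\varepsilon,\omega)}{\varepsilon\omega\log(1/\varepsilon)}-\frac Q2\right|\le\delta .$$

We do not claim that the chaotic set is attracting. For suitable arbitrarily small ripples, however, hunting occurs on an open set of initial conditions.

**Proposition 1.** There are numbers $\varepsilon_n\sim1/(\pi Qn)$ with the following property. For each sufficiently large integer $n$, all $\varepsilon$ sufficiently close to $\varepsilon_n$ and all sufficiently small $\omega$ (both depending on $n$), there is a nonempty open set of initial conditions in $\mathbb R^3$ from which the mass crosses the setpoint once every $n$ periods forever, and $\limsup_{t\to\infty}|s(t)|>0$.

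At high frequency the conclusion of [2] survives.

**Theorem 3** (fast ripple). For each $\bar\varepsilon<1$ there is $\omega_1$ such that, for $\varepsilon\le\bar\varepsilon$ and $\omega\ge\omega_1$, the set $\mathcal A_\varepsilon$ is uniformly globally asymptotically stable for (2). In particular, $S=h=0$.

## III. Illustration of the mechanism

This section is informal and is not used in the proofs.

While the mass sticks, $\phi$ moves at the constant speed $\sigma$ between the walls $\pm f(t)$. At a wall the mass slips and $\sigma$ changes. For small $\omega$, the slip acts as a collision with restitution coefficient $q$. A wall advancing at speed $b$ turns an incoming speed $|\sigma|$ into $q|\sigma|+(1+q)b$. Since $b\le f_c\varepsilon\omega$, the largest sustainable speed is $Qf_c\varepsilon\omega$.

At this speed a flight lasts about $1/(\pi Q\varepsilon)$ periods. A small change in the phase of one collision therefore moves the next collision by many periods. Each flight generates about $\log(1/\varepsilon)$ units of entropy, which explains Theorem 2.

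For the two tunings simulated in [2], the gains $(k_v,k_p,k_i)=(6.4,3,4)$ give $q\approx0.46$ and $Q\approx2.7$. The gains $(1.5,0.66,0.08)$ give three real poles, so $q=0$ and $Q=1$.

The integrator is essential. If $k_i=0$, then $k_p(s_1-s_2)^2+(v_1-v_2)^2$ is nonincreasing along any two solutions, so nearby motions cannot separate.

## IV. Reduction to a single wall

### A. Bounces

Put $\sigma=f_c\varepsilon u$, $\phi=f_c(1-\varepsilon+\varepsilon y)$, $v=f_c\varepsilon w$ and $a(t)=1+\cos\omega t$. The *wall system* is

$$\dot u=-k_iw,\qquad \dot y=u-k_pw,\qquad \dot w\in y-a(t)-k_vw-\mathrm{NC}(w),\qquad w\ge0, \tag{8}$$

where $\mathrm{NC}(0)=(-\infty,0]$ and $\mathrm{NC}(w)=\{0\}$ for $w>0$. It does not contain $\varepsilon$. Since NC is maximal monotone, (8) has unique forward solutions, and they satisfy (3).

A solution of (2) solves (8) as long as $v\ge0$. A solution of (8) solves (2) as long as $\phi\ge-f(t)$. The symmetry $x\mapsto-x$ gives the same description of the opposite wall.

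A *bounce* is a solution of (8) on $\mathbb R$ with $w=0$ and $u=u_->0$ for all sufficiently negative times. Since $u$ is nonincreasing, we can define the outgoing speed $u_+:=-\lim_{t\to\infty}u(t)$. If $u_+>0$, then $y\to-\infty$ and $w$ has compact support. The rescaled integrator state

$$z:=y-cu,\qquad c:=k_p/k_i, \tag{9}$$

satisfies $\dot z=u$. Hence $z$ is concave.

We use standard properties of the scalar inclusion $\dot w\in b(t)-k_vw-\mathrm{NC}(w)$ with $b\in C^1$. Its solutions are monotone in $b$ and in the initial value. If $b$ is bounded above in the past, one solution on $\mathbb R$ is given by the Skorokhod reflection formula

$$\mathcal R[b](t):=\sup_{\ell\ge0}\int_0^\ell e^{-k_vr}b(t-r)\,dr. \tag{10}$$

For a bounce, $w=\mathcal R[y-a]$.

For a solution on $\mathbb R$, we have $b\le0$ wherever $w=0$, since otherwise $w$ would have been negative just before. A *slip* is a component of $\{w>0\}$. At the start of a slip, $b=0$ and $\dot b\ge0$, since otherwise $w$ would remain zero.

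The periodic response to a constant $y=\zeta$, and its mean, are

$$W(t,\zeta):=\mathcal R[\zeta-a](t),\qquad m(\zeta):=\frac1T\int_0^TW(t,\zeta)\,dt. \tag{11}$$

The next lemma is proved in the Appendix.

**Lemma 1.** The function $m$ is nondecreasing and $1/k_v$-Lipschitz. It vanishes on $(-\infty,0]$, and $m(1)\le T$. For $0\le\zeta\le1/2$ and $n\in\mathbb Z$,

$$W(nT,\zeta)=0,\qquad \tfrac1{80}e^{-k_vT}T\zeta^2\le m(\zeta)\le\tfrac12T\zeta^2. \tag{12}$$

Consequently, if $y\ge\zeta$ on $[nT,(n+1)T]$ for such a $\zeta$, the integral of $w$ over that period is at least $Tm(\zeta)$.

### B. Steady solutions

**Lemma 2.** Suppose that $\varepsilon$ is sufficiently small (independently of $\omega$), or that $\varepsilon\le\bar\varepsilon<1$ and $\omega$ is sufficiently large (depending on $\bar\varepsilon$). Then the zeros of $\phi$ divide every nonconstant steady solution into pieces of bounces at alternating walls. The outgoing speed of each bounce is the incoming speed of the next. There is no first bounce. If there is a last one, it has $u_+=0$ and the solution converges to an equilibrium.

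*Proof.* We first show that $\sup_t|x(t)|_{\mathcal A_0}\to0$, uniformly over steady solutions, as $\varepsilon\to0$ or $\omega\to\infty$. Otherwise, after time shifts, we obtain solutions $x_n$ with $|x_n(0)|_{\mathcal A_0}$ bounded away from zero, whose friction levels $f_n$ converge weakly-* to $f_c$.

The $x_n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $x_n\to x$ locally uniformly, and the friction forces converge weakly-* to some $F$. We have $|F|\le f_c$, and $F=f_c\operatorname{sign}v$ almost everywhere on the open set $\{v\ne0\}$. Thus $x$ is a steady solution for $\varepsilon=0$. Fact 1 gives $x(0)\in\mathcal A_0$, a contradiction.

Let $f_m=f_c(1-\varepsilon)$. We may now assume $|\sigma|,|v|\le\rho$, where $(1+k_p)\rho<f_m/4$. Suppose $v(t)>0$ and $\phi(t)<f_m/2$. Then $\phi<3f_m/4$ on $[t-1,t]$, so $\dot v\le-f_m/4$ there whenever $v>0$. This gives $v(t-1)>f_m/4>\rho$, which is impossible. By symmetry,

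$$v\neq0\ \Longrightarrow\ \phi\operatorname{sign}v\ge f_m/2. \tag{13}$$

Near a zero of $\phi$, the mass is therefore at rest and $\dot\phi=\sigma$ is constant. If this constant is zero, then $\{t:x(t)=0\}$ is nonempty, open and closed, so $x\equiv0$. Hence the zeros are transversal. By (13), each piece starting at a zero extends to a bounce.

Suppose that $\phi$ has no zeros near $-\infty$, say $\phi>0$ there. Then $z$ is concave and bounded on a left half-line. Thus $u(-\infty)=0$ and $u\le0$, so $y$ is nonincreasing. Since $w=-\dot u/k_i$ is integrable, Lemma 1 forces $y(-\infty)\le0$. Then $\dot w\le-k_vw$, and boundedness in the past gives $w=0$. The solution is constant, a contradiction.

Finally, in a last bounce $z$ is concave and bounded on a right half-line. So $u\downarrow0$ and $z$ converges. Also $w\to0$, because it is integrable and Lipschitz. ∎

### C. One slip

Let $\xi(t):=e^{At}(1,0,0)^\top$. Then $\xi_3=g$ and $\xi_1(t)=1-k_i\int_0^tg$.

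**Lemma 3.** We have $q<1$. If $t_*<\infty$, then $g>0$ on $(0,t_*)$. Moreover, suppose that $\dot\chi=A\chi+d(t)$ with $|d|\le\rho$, that $\chi(0)=(r_0,0,0)$ with $r_0\ge0$, and that $\chi_3\ge0$ on $[0,\tau]$. Then, on $[0,\tau]$,

$$|\chi-r_0\xi|\le C\rho,\qquad \chi_1\ge-qr_0-C\rho. \tag{14}$$

*Proof.* The first bound holds because $A$ is Hurwitz. If $t_*=\infty$, then $\xi_1$ decreases to zero and $q=0$, and the second bound follows.

Suppose $t_*<\infty$. Since $g(t)\sim t^2/2$ near zero, $g$ has a first positive zero $t'$. If $\dot g(t')=0$, then $\xi(t')=\ddot g(t')\,\xi(0)$ with $\ddot g(t')\ge0$. This would give $g\ge0$ forever. So the zero is simple, $t'=t_*$, and $g<0$ on some interval $(t_*,t^*]$.

The quadratic form $\frac{k_v}{k_i}\xi_1^2-2\xi_1\xi_3+k_p\xi_3^2+\xi_2^2$ of [2] has derivative $-2(k_vk_p-k_i)g^2$. Comparing its values at $0$ and $t_*$ gives $|\xi_1(t_*)|<1$, so $q<1$.

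On $[0,t^*]$ we have $\xi_1\ge\xi_1(t_*)\ge-q$. This proves the second bound if $\tau\le t^*$. If $\tau>t^*$, then $0\le\chi_3(t^*)\le-r_0|g(t^*)|+C\rho$. Hence $r_0\le C\rho$, and $|\chi|\le C\rho$ throughout. ∎

During a slip of a bounce,

$$\chi:=(u+\omega\sin\omega t,\ y-a,\ w)\quad\text{satisfies}\quad\dot\chi=A\chi+(\omega^2\cos\omega t,0,0)^\top. \tag{15}$$

At the start $t'$ of the slip, $\chi_2=\chi_3=0$ and $\chi_1=\dot\chi_2\ge0$. Lemma 3 therefore gives, throughout the slip,

$$-u(t)\le\omega\sin\omega t+q\,(u_-+\omega\sin\omega t')+C_0\omega^2, \tag{16}$$

where $C_0$ depends only on the gains. Since $u$ changes only during slips, $u_+\le qu_-+(1+q)\omega+C_0\omega^2$.

In the setting of Lemma 2, we can iterate this inequality from the infinite past. Every steady solution then satisfies

$$|u|\le\bar u:=Q\omega+\frac{C_0\omega^2}{1-q}. \tag{17}$$

## V. Proof of Theorem 1 and Proposition 1: hunting

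### A. Bounces on a slow wall

Let $\mathcal D:=[1/2,2Q]\times[\pi/2,5\pi/6]$.

**Lemma 4.** For $(\nu,\theta)\in\mathcal D$ there is a bounce with $u_-=\omega\nu$ whose first slip starts at $t_0=\theta/\omega$. For sufficiently small $\omega$, uniformly on $\mathcal D$, it satisfies

$$w=0,\qquad u=-\omega U,\qquad y=1+Y-U\,(\omega t-\theta)\qquad\text{for }t\ge T,$$

where $U$ and $Y$ are continuous functions of $(\nu,\theta)$. As $\omega\to0$, uniformly on $\mathcal D$,

$$U\to U_0:=q\nu+(1+q)\sin\theta,\qquad Y\to\cos\theta. \tag{18}$$

*Proof.* Write $\alpha=\omega t$. For $\alpha\le\theta$, set $w=0$, $u=\omega\nu$ and $y=1+\cos\theta-\nu(\theta-\alpha)$. Then

$$y-a=\cos\theta-\cos\alpha-\nu(\theta-\alpha).$$

This is negative for $-\theta\le\alpha<\theta$, because $\cos\alpha\ge\cos\theta$ there. For $\alpha<-\theta$ it is at most $1-\pi/2<0$. So these formulas solve (8), and the forward continuation is the required bounce.

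Take $\omega\le1$. By (14)–(16), we have $|u|\le C\omega$, $w\le C\omega$ and $y-a\le C\omega$ at all times. By (9),

$$y(t)-a(t)=\int_{t_0}^t\big(u(r)+\omega\sin\omega r\big)\,dr+c\,\big(u(t)-u(t_0)\big). \tag{19}$$

Evaluate this at $t_1:=t_0+\omega^{-1/2}$. Since $u$ is nonincreasing, we obtain

$$u(t_1)\le-\omega\sin\theta+C\omega^{3/2}. \tag{20}$$

For $\alpha\ge11\pi/6$ we have $\alpha-\theta\ge\pi$. Using $\sin\theta\ge1/2$ and $\cos\theta\le0$ in (19) and (20), we get

$$y-a\le1-\pi/2+C\sqrt\omega\le-1/2$$

for small $\omega$. Since $w\le C\omega$, it follows that $w=0$ for $t\ge T$. This defines $U$ and $Y$, which are continuous by (3).

All slips thus occur at phases in $[\theta,2\pi]$, where $\sin\alpha\le\sin\theta$. So (16) gives $U\le U_0+C\omega$.

We claim that $-u(t_1)/\omega\ge U_0-o(1)$. For $q=0$ this is (20). For $q>0$, fix $\tau<t_*$. The solution of the linear equation (15) starting at $t_0$ from $(\omega(\nu+\sin\theta),0,0)$ satisfies

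$$\chi_3(t_0+t)\ge\omega g(t)-\omega^2\int_0^tg>0,\qquad0<t\le\tau,$$

for small $\omega$, because $(\int_0^tg)/g(t)$ is bounded on $(0,\tau]$. It therefore coincides with the bounce on this interval. Hence

$$u(t_0+\tau)/\omega\to(\nu+\sin\theta)\,\xi_1(\tau)-\sin\theta .$$

Letting $\tau\uparrow t_*$ proves the claim.

By monotonicity, $u/\omega\to-U_0$ uniformly on $[t_1,\infty)$. Finally, $y(T)=1+\cos\theta+\int_{t_0}^Tu\,dt+O(\omega)$ gives $Y\to\cos\theta$. ∎

### B. Concatenating bounces

Consider a bounce $(\nu,\theta)$ at one wall, followed $n\ge1$ periods later by a bounce $(\nu',\theta')$ at the other. Between them, each prescribes an affine function $\phi(t)$. The two functions agree exactly when

$$\nu'=U(\nu,\theta),\qquad \nu'\,(2\pi n+\theta'-\theta)=\frac2\varepsilon+Y(\nu,\theta)+\cos\theta'. \tag{21}$$

For small $\varepsilon$, independently of small $\omega$, any chain of bounces satisfying (21) solves (2). Indeed, between two bounces both wall constraints hold, so $|\phi|\le f$. On the interval $[t_0,T]$ of a bounce we have $|y|\le C$, so $\phi$ has the sign of the current wall.

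*Proof of Theorem 1.* Let $\eta=(1-q)\delta/8$. Since $qQ+1+q=Q$, all $\nu,\nu'\in J$ satisfy

$$U_0(\nu,\pi/2)-\nu'\ge4\eta,\qquad U_0(\nu,5\pi/6)-\nu'\le-1/4.$$

Choose $\omega_0$ so that $|U-U_0|\le\eta$ and $|Y|\le2$ on $\mathcal D$. Put $d_j=n_j-n_{j-1}$. We look for

$$\nu_j\in\Big[\frac1{\pi\varepsilon d_j}-\eta,\ \frac1{\pi\varepsilon d_j}+\eta\Big],\qquad\theta_j\in[\pi/2,5\pi/6],$$

at which the following continuous functions vanish for every $j$:

$$\nu_j-\frac{2/\varepsilon+Y(\nu_{j-1},\theta_{j-1})+\cos\theta_j}{2\pi d_j+\theta_j-\theta_{j-1}},\qquad\qquad U(\nu_j,\theta_j)-\nu_{j+1}.$$

The fraction equals $1/(\pi\varepsilon d_j)+O(\varepsilon)$. For small $\varepsilon$, the first function therefore has opposite signs at the two endpoints for $\nu_j$, whatever the other variables are. The second function is at least $\eta$ at $\theta_j=\pi/2$, and at most $3\eta-1/4<0$ at $\theta_j=5\pi/6$.

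If $(d_j)$ is periodic, impose the same period on the unknowns. The Poincaré–Miranda theorem gives a common zero, and hence a periodic solution of (2). For general $(d_j)$, approximate by periodic sequences and take a diagonal subsequence of the zeros.

Place bounce $j$ in the period $[n_jT,(n_j+1)T]$, at the positive wall for even $j$ and at the negative wall for odd $j$. After bounce $j$ the mass rests at $s=(-1)^jf_c\varepsilon\omega\,\nu_{j+1}/k_i$, and $\nu_{j+1}\ge Q-2\delta$. ∎

*Proof of Proposition 1.* Set

$$\theta_*=\pi/2+n^{-2},\qquad\nu_*=Q\sin\theta_*,\qquad1/\varepsilon_n=\pi n\nu_*-\cos\theta_*.$$

In (21), take $\varepsilon=\varepsilon_n$ and replace $U,Y$ by their limits (18). This defines a smooth local map $(\nu,\theta)\mapsto(\nu',\theta')$ that fixes $(\nu_*,\theta_*)$. Its differential there is

$$d\nu'=q\,d\nu+(1+q)\cos\theta_*\,d\theta,\qquad d\theta'=q\,d\theta-\frac{2\pi n}{\nu_*+\sin\theta_*}\,d\nu'.$$

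The determinant is $q^2$ and the trace is $2q+O(1/n)$. For large $n$, both eigenvalues lie inside the unit circle. Thus some compact neighborhood $\mathcal E\subset\operatorname{int}\mathcal D$ of the fixed point is mapped into its own interior.

The function $\theta'\mapsto\nu'\theta'-\cos\theta'$ has slope at least $1/2$ on $[\pi/2,5\pi/6]$. So the solution of (21) depends continuously on $U$, $Y$ and $\varepsilon$. By (18), the true map also sends $\mathcal E$ into itself for $\varepsilon$ near $\varepsilon_n$ and small $\omega$. Each point of $\mathcal E$ then starts an infinite chain of bounces with gap $n$ and speeds $\nu\ge1/2$.

At $t=0$, the corresponding states are $(u,y,w)=(\omega\nu,\,1+\cos\theta-\nu\theta,\,0)$. As $(\nu,\theta)$ ranges over $\operatorname{int}\mathcal E$, they fill an open subset of the plane $v=0$ on which $|\phi|<f(0)$. A solution starting sufficiently near one of them in $\mathbb R^3$ sticks after a short time, and from then on coincides with one of these solutions. ∎

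## VI. Proof of Theorem 2: error and entropy

### A. The error and the lower entropy bound

Every limit of shifts $x(\cdot+nT)$ of a solution, as $n\to\infty$, is steady. So (17) gives $S\le f_c\varepsilon\bar u/k_i$ for small $\varepsilon$. Together with Theorem 1, this proves item 1.

For item 2, we may assume $\delta\le1/4$. Apply Theorem 1 with $n_0=0$. If two sequences differ among their first $N$ gaps, the corresponding positions have opposite signs at some time $nT$ with $0\le n\le N\max\mathcal N+1$. Their distance at that time is bounded below independently of $N$. Hence, for small $\varepsilon$,

$$h\ge\frac{\log\#\mathcal N}{T\max\mathcal N}\ge\frac{Q-\delta}2\,\varepsilon\omega\log\frac{c_\delta}\varepsilon\ge\Big(\frac Q2-\delta\Big)\varepsilon\omega\log\frac1\varepsilon. \tag{22}$$

### B. Time spent near a wall

The upper bound must also cover very slow bounces. Fix $\omega$. In the rest of this section, $K$ denotes constants depending on the gains and on $\omega$.

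Consider bounces with $u_-\le\bar u$. By (14)–(16), they satisfy $|u|\le\bar u$, and $|\chi|\le K$ during slips. Outside slips, $y\le a\le2$. So there is a constant $B\ge1$ such that $z\le B$ and $w\le B$ always, and $z\ge-B+1$ during slips.

**Lemma 5.** If $u_-\le\bar u$ and $u_+>0$, the interval $\{t:z(t)\ge-B\}$ has length $\tau\le K/u_+$.

*Proof.* Put $\eta=8B/\tau$. We must prove $u_+\le K\eta$. Since $u_+\le\bar u$, we may assume that $\eta$ is small and that $u_+>\eta$.

By concavity of $z$, we have $|u|\le\eta$ on the middle half of the interval. Thus $I=[t_1,t_2]:=\{t:|u(t)|\le\eta\}$ has length at least $4B/\eta$. On $I$,

$$|y(t)-y(t')|\le\eta|t-t'|+2c\eta.$$

After $t_2$ we have $\dot y\le-\eta$.

Let $\zeta=\min\{\frac12\max_Iy,\frac12\}$. Suppose $\zeta>(4c+8T)\eta$. Then $y\ge\zeta$ on a subinterval of $I$ of length $\zeta/(2\eta)$. This subinterval contains at least $\zeta/(4\eta T)$ periods $[nT,(n+1)T]$. By Lemma 1,

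$$2\eta=k_i\int_Iw\,dt\ge\frac{k_i\zeta\,m(\zeta)}{4\eta},$$

so $\zeta^3\le K\eta^2$. If instead $\zeta\le(4c+8T)\eta$, the bound $\zeta\le K\eta^{2/3}$ is immediate. In both cases, for small $\eta$,

$$y\le\bar y:=K\eta^{2/3}\le1/2\qquad\text{on }[t_1,\infty).$$

The function $w$ has a zero in $I$. Otherwise it would decrease by at least $T/2$ per period on this long interval, contradicting $w\le B$. By comparison, $w\le W(\cdot,\bar y)$ after $t_2$. In particular, $w$ vanishes at all later multiples of $T$.

Since $y\le0$ after $t_2+\bar y/\eta$, we have $w=0$ after $t_2+\bar y/\eta+T$. Therefore, by (12),

$$u_+\le\eta+k_i(\bar y/\eta+2T)\,m(\bar y)\le K\eta.\qquad∎$$

### C. The upper entropy bound

Let $\varepsilon$ be small. Call a maximal time interval on which

$$|\phi-c\sigma|<f_c\big(1-(B+1)\varepsilon\big)$$

a *flight*. The intervals between flights are those of Lemma 5, and we call them *visits*. A steady solution can slip only where $|\phi-c\sigma|\ge f_c(1-B\varepsilon)$. The flight after a bounce has length

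$$\ell=\frac{2(1-(B+1)\varepsilon)}{\varepsilon u_+}\ \ge\ \ell_0:=\frac{2(1-(B+1)\varepsilon)}{\varepsilon\bar u}.$$

By Lemma 5, the visit preceding it lasts at most $K\varepsilon\ell$.

By the variational principle [17, §8.2], it suffices to bound the entropy $h_\mu(\Pi)$ of each ergodic invariant probability measure $\mu$ on $\Lambda$. A point mass at an equilibrium has zero entropy. For any other $\mu$, recurrence and Lemma 2 show that almost every solution has infinitely many future flights.

Let $\Theta_N(x)$ be the time spent in visits during $[0,NT]$. By Birkhoff's theorem, $\Theta_N/(NT)$ converges almost everywhere. Evaluating the limit at the ends of flights shows that it is at most $K\varepsilon$.

We now use the counting argument behind Ruelle's inequality [18]. Let $\mathcal P_\rho$ be the partition of $\Lambda$ by a grid of cubes of side $\rho$. Let $\Gamma_{N,\rho}(x)$ be the number of cubes that meet the image under $\Pi^N$ of the cell containing $x$. Then

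$$h_\mu(\Pi^N,\mathcal P_\rho)\le H_\mu(\Pi^{-N}\mathcal P_\rho\mid\mathcal P_\rho)\le\int\log\Gamma_{N,\rho}\,d\mu. \tag{23}$$

As $\rho\to0$, the left side tends to $Nh_\mu(\Pi)$ [17, Theorem 8.3].

Fix $N$ and a point $x$ with infinitely many future flights. For small $\rho$, all solutions starting in the cell of $x$ are at rest during the flights of $x$ in $[0,NT]$. We follow the number of cubes that meet the moving image of this cell.

- A flight of length $\ell$ acts in the plane $v=0$ by the shear $(\sigma,\phi)\mapsto(\sigma,\phi+\ell\sigma)$. It multiplies the number by at most $\ell+3$.
- A visit of length $\tau$ multiplies the number by at most $64e^{3L\tau}$, by (3).

At most two flights are truncated by the ends of $[0,NT]$. Since $\ell^{-1}\log(64(\ell+3))$ is decreasing,

$$\limsup_{\rho\to0}\log\Gamma_{N,\rho}(x)\le NT\,\frac{\log(64(\ell_0+3))}{\ell_0}+3L\Theta_N(x)+3\log\big(64(NT+3)\big).$$

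We also have $\Gamma_{N,\rho}\le64e^{3LNT}$, so the reverse Fatou lemma applies in (23). Dividing by $NT$ and letting $N\to\infty$ gives

$$h\le\frac{\log(64(\ell_0+3))}{\ell_0}+K\varepsilon\le\frac{\bar u}2\,\varepsilon\log\frac1\varepsilon+K\varepsilon.$$

Since $\bar u=Q\omega+O(\omega^2)$, this and (22) prove item 2. ∎

## VII. Proof of Theorem 3: stability

We show that at high frequency every bounce loses speed. Assumption 1 gives

$$\beta:=c-1/k_v>0.$$

Assume $T\le\min\{1,\beta/2\}$, and consider a bounce with $u_+>0$. Choose $t_0$ with $u(t_0)=0$, and set

$$z_0:=z(t_0)=\max z,\qquad\gamma:=\sup_t\frac1T\int_t^{t+T}w>0,\qquad G(\zeta):=\int_{-\infty}^\zeta m.$$

The incoming and outgoing energies $E_\pm:=u_\pm^2/(2k_i)$ satisfy

$$E_-=\int_{-\infty}^{t_0}uw\,dt,\qquad E_+=\int_{t_0}^\infty|u|\,w\,dt.$$

### A. Energy estimates

**Lemma 6.** There is $C_1$, depending only on the gains, such that the following hold with $Z:=z_0+C_1\gamma$.

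1. For $t_1\le t_0$, we have $w(t_1)\ge W(t_1,z(t_1))$ and
$$\int_{-\infty}^{t_1}uw\,dt\ge\int_{-\infty}^{t_1}u\;m\big(z+\tfrac\beta2u\big)\,dt.$$
2. For $t_1\ge t_0$, we have $\int_{t_1}^\infty|u|\,w\,dt\le G(z(t_1)+C_1\gamma)$.
3. $\gamma\le m(Z)\le C\gamma$.

*Proof.* For all $t$ and all $r\ge0$,

$$0\le u(t-r)-u(t)\le k_i\gamma(r+1). \tag{24}$$

By (9) and Fubini's theorem,

$$\int_0^\ell e^{-k_vr}\big(y(t-r)-z(t)\big)\,dr=\int_0^\ell\Big(\beta e^{-k_vr}+\frac{e^{-k_v\ell}}{k_v}\Big)u(t-r)\,dr.$$

The kernel on the right lies between $\beta e^{-k_vr}$ and $ce^{-k_vr}$. The mean of $r$ for the weight $e^{-k_vr}$ on $[0,\ell]$ is at most $1/k_v$. So (10) and (24) give

$$\begin{aligned}w(t)&\ge W\big(t,\,z(t)+\beta u(t)\big)&&\text{for }t\le t_0,\\ w(t)&\le W\big(t,\,z(t)+\beta u(t)+C\gamma\big)&&\text{for }t\ge t_0.\end{aligned} \tag{25}$$

Let $r\in[0,T]$ and $t\le t_0$. Concavity gives $z(t-r)\ge z(t)-ru(t-r)$. Since $T\le\beta/2$, it follows that

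$$w(t-r)\ge W\big(t-r,\ z(t)+\tfrac\beta2u(t)\big). \tag{26}$$

Multiply this by $u(t-r)\ge u(t)\ge0$, integrate over $t\le t_1$, and average over $r\in[0,T]$. This proves item 1.

Now let $r\in[0,T]$ and $t\ge t_0$. By (24), $z(t+r)\ge z(t)+\beta u(t)-2k_i\gamma$. For large enough $C_1$, (25) therefore gives

$$|u(t)|\,w(t)\le|u(t+r)|\;W\big(t,\,z(t+r)+C_1\gamma\big).$$

Integrate over $t\ge t_1$, substitute $t'=t+r$, enlarge the range to $t'\ge t_1$, and average over $r$. This proves item 2.

Finally, (24) gives $z_0\ge z(t+c)\ge y(t)-ck_i(c+1)\gamma$ for all $t$. After enlarging $C_1$, we have $y\le Z$, and hence $\gamma\le m(Z)$. Averaging (26) at $t=t_0$ gives $m(z_0)\le\gamma$. The Lipschitz bound on $m$ completes item 3. ∎

**Lemma 7.** There are $T_1,c_0>0$, depending only on the gains, such that for $T\le T_1$ every bounce with $u_+>0$ satisfies $E_--E_+\ge c_0\gamma^2$.

*Proof.* We compare $w$ with $w^0:=\mathcal R[y-1]$, the response for the mean friction level. Since

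$$\Big|\int_0^\ell e^{-k_vr}\cos\omega(t-r)\,dr\Big|\le\frac2\omega\le T, \tag{27}$$

we have $|w-w^0|\le T$.

Let $t_a$ be the first time at which $y=1$, and let $u_a=u(t_a)$. Then $u_a\ge0$, since $\dot y(t_a)\ge0$. If there is no such time, set $u_a=0$.

On each component of $\{w^0>0\}$, the vector $(u,y-1,w^0)$ satisfies the hypotheses of Lemma 3 with $\rho=CT$ and $0\le r_0\le u_a$. Outside these components, $y\le1$. Since $z_0=y(t_0)$, we obtain

$$\gamma\le C(u_a+T),\qquad z_0\le1+C(u_a+T),\qquad u\ge-qu_a-CT\ \text{ on }\{w^0>0\}. \tag{28}$$

We distinguish two cases, using a constant $M\ge1$ that is fixed in the first.

*Case (i): $u_a\ge MT$.* We have $z(t_a)=1-cu_a$ and $m(1)\le T$. So item 1 of Lemma 6 gives

$$E_-\ge\frac{u_a^2}{2k_i}+G(1-cu_a)\ge\frac{u_a^2}{2k_i}+G(1)-cTu_a.$$

Let $t_b$ be the first time $t\ge t_0$ after which $w^0$ vanishes identically. By (28), $|u(t_b)|\le qu_a+CT$. After $t_b$ we have $w\le T$.

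The part of $\int_{t_b}^\infty|u|\,w\,dt$ on which $z>1-C_1\gamma$ is thus at most $CTu_a$, by (28) and $\dot z=u$. The remaining part is at most $G(1)$, by item 2. Therefore

$$E_--E_+\ge\frac{1-q^2}{2k_i}u_a^2-CTu_a,$$

with $C$ independent of $M$. Fix $M$ so large that the right side is at least $(1-q^2)u_a^2/(4k_i)$. Since $\gamma\le Cu_a$, the claim follows.

*Case (ii): $u_a<MT$.* Now $\gamma\le CT$. We first show that there is $D$, depending only on the gains, such that for each $R>0$ and all sufficiently small $T$ (depending on $R$),

$$m(Z)\le D\,m(Z-R\gamma). \tag{29}$$

Item 3 gives $Z>0$. If $Z\le1/2$, then $R\gamma\le RTZ^2/2\le Z/2$ for small $T$, and (29) follows from (12). If $Z>1/2$, then for small $T$ we have $m(Z-R\gamma)\ge m(1/4)\ge T/C$, while $m(Z)\le C\gamma\le CT$. This proves (29).

Choose $N\ge2$ with $\beta k_i(N-1)\ge2D^2(C_1+1)$. Put $R=C_1+k_iN(N+1)$ and $t_1=t_0-N$. By (24), $z\ge Z-R\gamma$ on $[t_1,t_0]$. Items 1 and 3, together with (29), give

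$$u(t_1)=k_i\int_{t_1}^{t_0}w\,dt\ge k_i(N-1)\,m(Z-R\gamma)\ge\frac{k_i(N-1)\gamma}D.$$

Apply the integral inequality of item 1 up to $t_0$, and split the integral at $t_1$:

$$\begin{aligned}E_-&\ge G\big(z(t_1)+\tfrac\beta2u(t_1)\big)+G(z_0)-G(z(t_1))\\&\ge G(z_0)+\tfrac\beta2u(t_1)\,m(z(t_1))\\&\ge G(z_0)+(C_1+1)\gamma\,m(Z).\end{aligned}$$

Item 2 gives $E_+\le G(Z)\le G(z_0)+C_1\gamma\,m(Z)$. Hence $E_--E_+\ge\gamma\,m(Z)\ge\gamma^2$. ∎

### B. Conclusion of the proof

Take $\omega$ large enough for Lemmas 2 and 7, and suppose that there is a nonconstant steady solution. Going backward along its bounces, the energies are positive, increasing and bounded. Their differences therefore tend to zero, and Lemma 7 gives $\gamma\to0$.

By item 3 of Lemma 6 and (12), $Z\to0$. Item 2 then gives $E_+\le G(Z)\to0$, contradicting the fact that the energies are positive and increasing.

Thus $\Lambda=\mathcal A_\varepsilon$, so this set is stable for $\Pi$ and attracts bounded sets uniformly. It consists of equilibria, so (3) gives $|x(t)|_{\mathcal A_\varepsilon}\le e^{LT}|x(t')|_{\mathcal A_\varepsilon}$ for $0\le t-t'\le T$. Uniform global asymptotic stability for (2) follows. ∎

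## VIII. Conclusions and future work

Hunting under PID control requires neither a Stribeck effect nor an excess of static over sliding friction. For every stabilizing tuning, a sufficiently small and slow sinusoidal ripple of the Coulomb level creates chaotic hunting solutions. One overshoot constant of the linear loop determines the leading terms of the error and of the entropy. A sufficiently fast ripple leaves the equilibria globally asymptotically stable.

We have not classified intermediate frequencies, and we do not know whether a single critical frequency separates the two regimes. It also remains open whether the chaotic motion can attract a set of positive measure.

## Appendix: Proof of Lemma 1

Monotonicity, the Lipschitz bound and vanishing on $(-\infty,0]$ follow from (10) and $a\ge0$. The elementary estimate (27) gives $m(1)\le T$.

Let $0<\zeta\le1/2$, and write $\tau=t-T/2\in[-T/2,T/2]$. Then $a=2\sin^2(\omega\tau/2)$, so

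$$8\tau^2/T^2\le a\le\omega^2\tau^2/2.$$

For the lower bound, take $\ell=\sqrt\zeta/\omega$ in (10). For $\tau\in[0,\ell]$ this gives $W\ge e^{-k_vT}\zeta\ell/2$. Hence

$$m(\zeta)\ge\frac{e^{-k_vT}T\zeta^2}{8\pi^2}\ge\frac{e^{-k_vT}T\zeta^2}{80}.$$

For the upper bound, let $b=T\sqrt{\zeta/8}\le T/4$. Define a $T$-periodic function by

$$\hat W=\int_{-b}^\tau\Big(\zeta-\frac{8r^2}{T^2}\Big)dr\quad\text{for }\tau\in[-b,2b],$$

and $\hat W=0$ on the rest of the period. This function is continuous, satisfies $0\le\hat W\le4b\zeta/3$, and vanishes at $t=nT$. Its derivative is at least $\zeta-a-k_v\hat W$ almost everywhere. Integrating this inequality and using (10) gives $W\le\hat W$. Therefore $W(nT,\zeta)=0$ and $m(\zeta)\le4b^2\zeta/T=T\zeta^2/2$.

The last assertion follows by comparison, since $w(nT)\ge0=W(nT,\zeta)$. ∎
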